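# Path Consistency with the Best Test Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC algorithm deletes edges one at a time, so the size of its output depends on the order in which pairs of variables are tested. We determine how well the best order can be approximated for the version that conditions on common neighbors. For every $\varepsilon>0$, it is NP-hard to distinguish inputs on $n$ variables for which some order leaves a spanning tree from inputs for which every order leaves at least $n^{2-\varepsilon}$ edges. This holds for Gaussian inputs with thresholded partial correlation tests. An arbitrary order is within a factor $n/2$ of the best one, so the exponent is tight. The same gap holds for the weak saturation number of the triangle in a host graph. The proof also gives NP-hardness of approximation within $N^{1-\varepsilon}$ for minimum keys and minimum satisfying assignments of monotone circuits of size $N$, and for target set selection on $N$ nodes. It does not use the PCP theorem.

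## 1 Introduction

The PC algorithm [19] estimates the skeleton of a causal graph by discarding dependencies that are accounted for by other variables. In the version used for gene regulatory networks, under the name Path Consistency [6, 23], an edge is deleted when its endpoints test as independent given some of their current common neighbors.

One deletion can block another, so different test orders give different graphs. Steck [20] studied the resulting ambiguities, and Abellán et al. [1] used a score to decide which edges to delete first. Colombo and Maathuis [10] made the skeleton independent of the order by freezing the neighborhoods during each round, which allows two edges to be deleted on the strength of each other. Chang [6] proposed to prefer the outcome with the fewest edges. Chang modelled this by the PCME problem, in which every deleted edge must be explained by edges of the final graph, proved that problem NP-hard, and proposed a greedy algorithm. The PC algorithm itself needs the explaining edges only at the moment of deletion. This leaves the motivating question unanswered: can one efficiently find a test order that is nearly as good as the best?

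We show that one cannot, unless P = NP. With thresholded tests, even when some order leaves a spanning tree, it is NP-hard to find an order that leaves fewer than $n^{2-\varepsilon}$ edges.

In our instances an edge can be deleted exactly when it lies in a triangle. The optimum is then the weak saturation number $\mathrm{wsat}(G,K_3)$, a parameter that goes back to Bollobás [5]. The closest earlier result is that of Tancer and Tyomkyn [21]: deciding whether $\mathrm{wsat}(G,K_3)=n-1$ is NP-hard. Chen and Xie [9] study the exact problem for other patterns. We know of no earlier result that excludes even a constant approximation ratio for this parameter.

The main step is a new bound for the minimum satisfying assignment problem for monotone circuits [2]. To our knowledge, its previous NP-hardness factors were $N^{o(1)}$, the best being $N^{1/(\log\log N)^{O(1)}}$ [11, 12, 15]. Umans [22] obtained polynomial factors for circuits that compute monotone functions but need not be monotone themselves. For the related target set selection problem, Chen [8] excluded the ratio $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms. Charikar et al. [7] excluded $N^{1/2-\varepsilon}$ under a conjecture on planted dense subgraphs. We obtain $N^{1-\varepsilon}$ for both problems, assuming only P ≠ NP.

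The rest of this section defines the problem. Section 2 turns a formula into a monotone circuit with a large gap. Section 3 turns that circuit into a system of implications whose gap is almost as large as its size. Section 4 embeds the system in the triangles of a dense graph and proves the main result, Theorem 12. Sections 5 and 6 contain the discussion and the conclusion.

### The PC Algorithm

Start with the complete graph on the variables. In round $r=0,1,2,\dots$, visit each remaining edge $ij$ once. Delete it if the test declares $i$ and $j$ independent given some set of $r$ current common neighbors. The pairs may be visited in any order. A *thresholded* test declares independence when the absolute partial correlation is at most a given number $\theta$.

Round zero does not depend on the order. Its output is the *zero-order graph* $G$. Following [6], we record the possible deletions of round one as rules.

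**Definition 1.** *The First-Order PC Region*
A first-order PC region is a pair $(G,R)$, where $G$ is a graph and $R$ is a set of rules $((i,j),k)$ such that $ijk$ is a triangle of $G$. The rule allows $ij$ to be deleted while $ik$ and $jk$ are present. The *full region* of $G$ contains all three rules of every triangle.

### The Path Consistency with the Best Order Problem

**Problem 1.** The *PCBO* Problem
Given a first-order PC region, find an order of the edges that minimizes the number of edges left after round one.

Deleting an edge of a triangle preserves connectivity. A component with $s$ nodes therefore keeps between $s-1$ and $s(s-1)/2$ edges, and every order has approximation ratio at most $n/2$.

It is convenient to reverse time. An edge set $K$ **generates** $G$ if the other edges can be added one at a time, each by a rule whose two supporting edges are already present.

**Lemma 1.** The optimum of the PCBO problem is the minimum size of a generating set.

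*Proof.* Reversing the deletions of a run shows that its output generates $G$. Conversely, suppose that $K$ generates $G$ by adding $e_1,\dots,e_t$. An order that begins with $e_t,\dots,e_1$ deletes all these edges, so it leaves a subset of $K$. □

For the full region, this minimum is by definition $\mathrm{wsat}(G,K_3)$. From now on, generation refers to the full region: any two edges of a triangle give the third.

### Realizing the Full Region

**Lemma 2.** Let $G$ have $n$ nodes and adjacency matrix $A_G$. Run the PC algorithm on the Gaussian distribution with covariance $\mathrm{Id}+A_G/(2n)$, using the threshold $\theta=2/(4n+1)$. Then the zero-order graph is $G$, the first-order region is full, and later rounds delete nothing.

*Proof.* The matrix is positive definite by diagonal dominance. The correlation is $\rho=1/(2n)>\theta$ on edges and zero on non-edges. Within a triangle, each first-order partial correlation is
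$$\frac{\rho-\rho^2}{1-\rho^2}=\frac1{2n+1}<\theta .$$
An edge that survives round one thus had no common neighbor when it was visited, and it cannot acquire one later. □

Gaussian conditional mutual information increases with the absolute partial correlation. The lemma therefore also applies to the test used in [23], with the corresponding threshold.

## 2 A Monotone Circuit with a Large Gap

We reduce from 3-SAT. Let $\varphi$ be a formula with $\nu$ variables and no repeated clause. Fix an integer $d\ge2$. Constants in $O(\cdot)$ and degrees of polynomial bounds may depend on $d$. By adding unused variables, we assume that $\nu$ is sufficiently large.

Choose a prime $q$ with $\nu^d\le q\le2\nu^d$. Let $h$ be the largest power of two not exceeding $q/(d\nu)$, and put
$$I=q^d,\qquad B=h^d .$$
Then $B$ is a power of two, $2\le B\le I$, and $I/B\le(2d\nu)^d\le q^2$.

Our circuit has $I$ inputs, indexed by $\mathbb F_q^d$. We identify an input assignment with its set $S$ of true inputs.

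### Encoding the Assignments

As in Umans [22], we encode a witness as a small set of inputs, so that even a much larger set contains few encodings. For a bit string $u$ of length $i\le\nu$, define
$$f_u(X)=\sum_{j=1}^i u_jX^{j-1},\qquad C_t(u)=\bigl(f_u(t),f_u(t+1),\dots,f_u(t+d-1)\bigr),$$
and let $C(u)=\{C_t(u):t\in\mathbb F_q\}$. The next lemma is a version of the known argument for folded Reed–Solomon codes [13, 14].

**Lemma 3.** If $|S|<B$, then for each $i\le \nu$ at most $I$ strings $u$ of length $i$ satisfy $C(u)\subseteq S$.

*Proof.* There are $B$ monomials in $d$ variables with every individual degree less than $h$. Hence some nonzero linear combination $P$ of them vanishes on $S$. If $C(u)\subseteq S$, the polynomial
$$P\bigl(f_u(X),\dots,f_u(X+d-1)\bigr)$$
has $q$ roots and degree less than $dh\nu\le q$. It is therefore zero.

Since $q$ is prime, the Artin–Schreier polynomial $X^q-X-1$ is irreducible over $\mathbb F_q$. In the field $\mathbb F_q[X]/(X^q-X-1)$ we have $f_u(X)^{q^j}=f_u(X+j)$. Thus $f_u$ is a root of
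$$P\bigl(Y,Y^q,\dots,Y^{q^{d-1}}\bigr).$$
As $h\le q$, distinct monomials of $P$ give distinct powers of $Y$. This polynomial is consequently nonzero and has degree less than $I$. Distinct strings of the same length give distinct field elements, because $\deg f_u<q$. □

### Decoding without Negations

We recover the encoded strings one bit at a time and store them in a hash table. A monotone circuit cannot discard the damage caused by a collision. However, a collision can only turn a rejection into an acceptance. We can therefore take the AND over many hash functions, provided that one of them has no collision. Marx [17] used an AND over hash functions in this way for parameterized inapproximability. Here, extending stored prefixes keeps the circuit size polynomial in the gap.

The *rails* of a string $u$ are the bits $u_j$ together with their complements. By De Morgan's laws, a Boolean circuit computing $g(u)$ gives a monotone circuit $g^+$ of proportional size that computes $g(u)$ from the rails of $u$.

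**Lemma 4.** In polynomial time one can construct a circuit $\Gamma$ on $I$ inputs, consisting of binary AND and OR gates with no constants, such that:

1. if $\varphi$ is satisfiable, then $\Gamma$ accepts a set of size at most $q^2$;
2. if $\varphi$ is unsatisfiable, then every set accepted by $\Gamma$ has size at least $B$.

*Proof.* We allow constants at first. For each of the first $\nu^2I^2$ primes $p$, build a table with cells $(i,r)$, where $0\le i\le\nu$ and $r\in\mathbb Z_p$. A cell has one flag wire and $2i$ rail wires. It *holds* $u$ if its flag is 1 and its rail wires equal the rails of $u$. It *covers* $u$ if its wires are coordinatewise at least these values. It is *empty* if all its wires are 0.

Cell $(0,0)$ holds the empty string, and the other cells $(0,r)$ are empty. For $i\ge1$, a bit $b$, $t\in\mathbb F_q$ and $s\in\mathbb F_q^d$, let $g_{i,b,t,s}(u)$ test whether $C_t(ub)=s$, where $u$ has length $i-1$. Define
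$$\mathrm{ext}(i,r,b)=\mathrm{flag}(i-1,r)\wedge\bigwedge_{t\in\mathbb F_q}\ \bigvee_{s\in\mathbb F_q^d}\Bigl([s\in S]\wedge g^+_{i,b,t,s}\bigl(\mathrm{rails}(i-1,r)\bigr)\Bigr).$$
The pair $(r,b)$ contributes the wires of cell $(i-1,r)$ followed by the two rails of $b$, each ANDed with $\mathrm{ext}(i,r,b)$. Cell $(i,r')$ is the coordinatewise OR of the contributions with $2r+b\equiv r'\pmod p$. The output is
$$\bigwedge_p\ \bigvee_{r\in\mathbb Z_p}\Bigl(\mathrm{flag}(\nu,r)\wedge\varphi^+\bigl(\mathrm{rails}(\nu,r)\bigr)\Bigr),$$
where the term for $p$ uses the table for $p$. The circuit is monotone and has polynomial size. Write $\mathrm{val}(u)$ for the integer with binary expansion $u$.

Suppose that $u$ satisfies $\varphi$. Let $S$ be the union of $C(u')$ over the nonempty prefixes $u'$ of $u$, so that $|S|\le\nu q\le q^2$. By induction and monotonicity, in every table the cell $(i,\mathrm{val}(u')\bmod p)$ covers the prefix $u'$ of length $i$. Hence $S$ is accepted.

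Now let $S$ be any set with $|S|<B$. Call $u$ *live* if $C(u')\subseteq S$ for all its nonempty prefixes $u'$. By Lemma 3, there are fewer than $\nu I^2$ pairs of distinct live strings of equal length. For each pair, the difference of their values is nonzero and less than $2^\nu$ in absolute value, so it has fewer than $\nu$ prime divisors. Thus one of our primes $p$ gives distinct residues to the live strings of each length.

We claim that, in this table, cell $(i,r)$ holds the live string of length $i$ and residue $r$ if there is one, and is empty otherwise. This is true for $i=0$. Assume it for $i-1$. An empty cell contributes nothing. If cell $(i-1,r)$ holds $u$, then $\mathrm{ext}(i,r,b)=1$ exactly when $ub$ is live. The nonzero contributions are therefore precisely the live strings of length $i$, and they enter distinct cells. This proves the claim. If $S$ is accepted, some live string of length $\nu$ must then satisfy $\varphi$.

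Finally, OR the output with the AND of all inputs. Both properties persist because $I\ge B$. The circuit now accepts the full set and rejects the empty set, so propagating the constants removes all of them. □

## 3 NP-hardness of Approximating Minimum Keys

A generating set may contain any edge, including one that represents an inner gate. We therefore need a problem in which inner gates may be chosen too.

**Definition 2.** *The Minimum Key Problem* [16]
An implication system consists of items and implications $x\wedge y\to z$, where the three items need not be distinct. Its size is the number of items plus the number of implications. The *closure* of a set of items is obtained by applying implications as long as possible. A *key* is a set whose closure contains every item. The task is to find a smallest key.

### Composing the Circuit

Composing a circuit with itself [2] and feeding outputs back to inputs [8] are standard techniques. We arrange them so that choosing inner gates gives little advantage, while the size stays nearly linear in the number of inputs.

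Choose a constant $m\ge d$ such that $\Gamma$ has at most $q^m$ gates, and put
$$Q=q^m,\qquad M=I^m=Q^d,\qquad W=B^m\ge M/Q^2 .$$
Write $[s]=\{0,\dots,s-1\}$, and number the inputs of $\Gamma$ by $[I]$. The system has three parts.

1. **Levels.** For $0\le j\le m$, level $j$ has an item $x_j(a)$ for each $a\in[B]^j\times[I]^{m-j}$. For $j\ge1$, this item is the output gate of a private copy of $\Gamma$. Input $s$ of that copy is $x_{j-1}(a')$, where $a'$ is $a$ with its $j$-th coordinate replaced by $s$. Every gate is an item. An AND gate $z$ with arguments $x,y$ gives $x\wedge y\to z$. An OR gate gives $x\wedge x\to z$ and $y\wedge y\to z$.

2. **Butterfly.** Let $\ell=\log_2W$. Identify $[B]^m$ with $\{0,1\}^\ell$ by writing each coordinate in binary. Let $y_0(a)$ be another name for $x_m(a)$. For $1\le l\le\ell$ and $a\in[B]^m$, add an item $y_l(a)$ and the implication
$$y_{l-1}(a)\wedge y_{l-1}(a^{(l)})\to y_l(a),$$
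where $a^{(l)}$ is $a$ with bit $l$ flipped.

3. **Feedback.** For $a\in[I]^m$, let $\bar a$ be its coordinatewise remainder modulo $B$. Add $y_\ell(\bar a)\wedge y_\ell(\bar a)\to x_0(a)$.

For $1\le j\le m$, each $x_{j-1}(a)$ is an input of exactly $B$ copies of $\Gamma$. Each $y_\ell(a)$ feeds at most $\lceil I/B\rceil^m\le Q^2$ items of level zero. The size of the system is at least $Q^d$ and at most $O(Q^{d+1})$.

### Proof of the Gap

**Lemma 5.** If $\varphi$ is satisfiable, there is a key of size at most $Q^2$.

*Proof.* Let $\Gamma$ accept $S$ with $|S|\le q^2$. Choose the items $x_0(a)$ with $a\in S^m$. By induction, their closure contains $x_j(a)$ for all $a\in[B]^j\times S^{m-j}$. It thus contains all of level $m$, then the butterfly, and then all of level zero. All remaining gates follow, because $\Gamma$ has no constants. □

**Lemma 6.** If $\varphi$ is unsatisfiable, every key has size at least $Q^{d-4}/6$.

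*Proof.* Let $K$ be a key of size $\kappa$. Derive the other items one at a time, and let $Z$ be the set present at some moment. Each item of $Z\setminus K$ is the conclusion of an implication whose premises lie in $Z$. Let $n_j$ count the items $x_j(a)$ in $Z$, and let $n^*$ count the items $y_\ell(a)$ in $Z$.

Consider a copy of $\Gamma$ at level $j$ that has its output in $Z$ and no gate in $K$. Its inputs in $Z$ form an accepted set, so there are at least $B$ of them. Each input serves $B$ copies, so there are at most $n_{j-1}$ such copies. If $\kappa_j$ members of $K$ are gates of the copies at level $j$, then
$$n_j\le n_{j-1}+\kappa_j. \tag{1}$$
Likewise $n_0\le Q^2n^*+\kappa_0$, where $\kappa_0$ counts the members of $K$ in level zero. Adding these inequalities gives
$$n_m\le Q^2n^*+\kappa. \tag{2}$$

Next, start at an item $y_\ell(a)$ and walk back through the butterfly, choosing one of the two premises uniformly at each step. The walk ends at a uniformly random item of level $m$. If it starts in $Z$ and avoids $K$, it ends in $Z$. A walk starting in $Z$ therefore meets $K$ with probability at least $1-n_m/W$. On the other hand, the probabilities of visiting a fixed butterfly item, summed over all $W$ starting points, add up to one. Hence
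$$n^*(1-n_m/W)\le\kappa. \tag{3}$$

If $\kappa<W/2$, there is a moment at which $n_m=W/2$. At that moment (3) gives $n^*\le2\kappa$, and (2) gives $W/2\le(2Q^2+1)\kappa$. Thus $\kappa\ge W/(6Q^2)$, which also holds if $\kappa\ge W/2$. Finally, $W\ge Q^{d-2}$. □

**Theorem 7.** For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish implication systems of size $N$ that have a key of size at most $N^\varepsilon$ from those whose keys all have size at least $N^{1-\varepsilon}$. The same holds for the smallest accepted set of a monotone circuit with $N$ inputs and binary gates in total.

*Proof.* The first statement follows from Lemmas 5 and 6 by taking $d$ large.

For the second, keep only the levels and put a tree of AND gates on top of level $m$. This circuit has size between $Q^d$ and $O(Q^{d+1})$. If $\varphi$ is satisfiable, it accepts the set used in Lemma 5. Otherwise, the count in (1), applied to the true inputs and gates with $\kappa_j=0$ for $j\ge1$, shows that every accepted set has at least $W\ge Q^{d-2}$ elements. □

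## 4 Inapproximability of the PCBO Problem

Take $d=k^2$ for an integer $k\ge2$. For every item $z$ of the system in Section 3, add $Q^2$ separate copies of the implication $z\wedge z\to z$. We call them the *loops* at $z$ and number them from $1$ to $Q^2$. Loops do not change any closure. They will let us place a key inside a spanning tree.

### From Implications to Triangles

We construct a graph $H$ whose edges are labelled **solid** or **free**. Each item $x$ has two nodes $x',x''$, joined by a solid edge called the edge of $x$.

A *strip* from a solid edge $(u,v)$ to a solid edge $(u^*,v^*)$ has two new nodes $s,t$. It consists of the solid path
$$u,\ v,\ s,\ t,\ u^*,\ v^*$$
and the free edges $us$, $vt$, $su^*$ and $tv^*$. Once its free edges are present, any one of its solid edges generates the others.

Each implication $x\wedge y\to z$ receives the following gadget.

1. Add a solid *central triangle* $g\,a_1a_2$ on new nodes.
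2. For $i=1,2$, add new nodes $b_i,c_i,w_i$. Add the free edges $a_ib_i$, $b_ic_i$, $c_ig$, and solid *spokes* from $w_i$ to $g,a_i,b_i,c_i$. We call this wheel $i$.
3. Add a strip from $(x',x'')$ to $(b_1,w_1)$, a strip from $(y',y'')$ to $(b_2,w_2)$, and a strip from $(z',z'')$ to $(a_1,a_2)$.

The triangles of $H$ are the central triangles, the four triangles of each wheel, and the four triangles of each strip. Indeed, the neighbors of each new strip node induce a path on four nodes. Removing these nodes leaves disjoint item edges and the nine-node graphs of steps 1 and 2.

Each node has one of 17 *roles*: the first or second node of an item, or one of the 15 new nodes of a gadget. Adjacent nodes have different roles. Whether an edge is free depends only on the roles of its endpoints.

**Lemma 8.** The free edges together with the edges of a key generate $H$. Conversely, if the free edges and a set $F$ of solid edges generate $H$, there is a key of size at most $|F|$.

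*Proof.* Suppose that the free edges and the edges of $x$ and $y$ are present. In the gadget of $x\wedge y\to z$, the first two strips give one spoke of each wheel. These give all spokes, then $ga_1$ and $ga_2$, then $a_1a_2$, and then the third strip with the edge of $z$. This proves the first statement.

For the converse, define the *class* of an item to contain its edge, the solid edges of all strips that start at its edge, and all spokes of any wheel whose spoke ends such a strip. The classes are disjoint. The only solid edges outside them are $ga_1$ and $ga_2$ in each gadget. Charge these two edges to the conclusion $z$ of the gadget, and charge the edges of a class to its item.

Let $Z$ be the closure of the items charged by $F$. Let $F^*$ consist of:

- all free edges and the classes of all items in $Z$;
- each edge $ga_1$ whose gadget has $x\in Z$ or $z\in Z$;
- each edge $ga_2$ whose gadget has $y\in Z$ or $z\in Z$.

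Then $F\subseteq F^*$. We check that no triangle has exactly two edges in $F^*$.

A triangle with a free edge has its other two edges in one class, so it has one or three edges in $F^*$. The triangle $w_1ga_1$ has three if $x\in Z$, and at most one otherwise. The same holds for $w_2ga_2$ with $y$. The central triangle has three if $z\in Z$. If $z\notin Z$, then $x$ and $y$ are not both in $Z$, so it has at most one.

Thus no edge outside $F^*$ can be generated. It follows that $F^*$ contains every item edge, and $Z$ contains every item. □

### Packing the Copies

The graph $H$ is sparse. To reach almost $n^2$ edges, we place many copies of it on a common node set without creating new triangles. We adapt the Ruzsa–Szemerédi construction [18], using Behrend's sets [4] for weighted equations as in Alon [3]. In the usual construction, each node of $H$ has its own part of the new graph, which is too costly here. The following addresses let many nodes share a part.

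Give the items $x_j(a)$ and $y_l(a)$, and all gates of the copy of $\Gamma$ with output $x_j(a)$, the *address*
$$\sum_{i=1}^m a_iI^{i-1}\in[M].$$
An implication has the address of its conclusion. Apart from loops, only $O(Q)$ items and implications have any given address. Number these objects separately at each address.

A node $v$ of $H$ inherits the address $\psi(v)$ of the item or implication that owns it. Its *type* is the triple consisting of its role, the number of its owner, and $0$. For a node owned by the $j$-th loop at $z$, use instead its role, the number of $z$, and $j$. Encode the types as integers $\tau(v)\in\{1,\dots,T\}$, where $T=O(Q^3)$. The pair $(\tau(v),\psi(v))$ determines $v$, and adjacent nodes have different types.

Let $\Delta$ be the set of differences $\psi(u)-\psi(v)$ over adjacent nodes. It is symmetric and contains zero. An implication in the levels or the butterfly changes at most one coordinate of $a$, which gives $O(I)$ differences. The feedback gives at most $2\lceil I/B\rceil^m$. Hence $|\Delta|=O(Q^2)$.

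There are $O(Q^6)$ sums of three members of $\Delta$, and each nonzero sum has $O(\log Q)$ prime divisors. We can therefore find a prime $p\le Q^7$ that divides none of the nonzero sums.

Put $L=Q^k$. At least $L^k/(kL^2)$ vectors of $[L]^k$ have the same Euclidean norm. Read such vectors as integers in base $TL$. This gives a set $A\subseteq[(TL)^k]$ with
$$|A|\ge Q^{k^2-2k}/k.$$
For $\sigma_1,\sigma_2,\sigma_3\in A$ and positive integers $\lambda,\mu$ with $\lambda+\mu\le T$, we have
$$\lambda\sigma_1+\mu\sigma_2=(\lambda+\mu)\sigma_3\quad\Longrightarrow\quad\sigma_1=\sigma_2=\sigma_3. \tag{4}$$
Indeed, no carries occur, so the equation holds for the vectors. A point strictly between two distinct points of a sphere is not on that sphere.

For each $\sigma\in A$, place a copy $H_\sigma$ of $H$ by the injective map
$$v\longmapsto\bigl(\tau(v),\ \psi(v)+p\,\tau(v)\,\sigma\bigr).$$
Let $G_0$ be the union of these copies. Its number of nodes is at most
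$$T\bigl(M+pT(TL)^k\bigr)=O\bigl(Q^{k^2+3k+13}\bigr). \tag{5}$$

**Lemma 9.** The copies $H_\sigma$ are edge-disjoint, and every triangle of $G_0$ lies in one copy.

*Proof.* Along an edge of $H_\sigma$ from type $\tau_1$ to type $\tau_2$, the second coordinate changes by $\delta+p(\tau_2-\tau_1)\sigma$ for some $\delta\in\Delta$. If the edge also lies in $H_{\sigma'}$, with difference $\delta'$, then $p$ divides $\delta-\delta'$. This is a sum of three members of $\Delta$, so it is zero. Hence $\sigma=\sigma'$.

Now take a triangle with types $\tau_1<\tau_2<\tau_3$. Let its edges come from the copies $\sigma_{12},\sigma_{23},\sigma_{13}$, with differences $\delta_{12},\delta_{23},\delta_{13}$. Then
$$\delta_{12}+\delta_{23}-\delta_{13}+p\bigl((\tau_2-\tau_1)\sigma_{12}+(\tau_3-\tau_2)\sigma_{23}-(\tau_3-\tau_1)\sigma_{13}\bigr)=0 .$$
By the choice of $p$, we have $\delta_{12}+\delta_{23}-\delta_{13}=0$. By (4), the three copies coincide. □

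### Supplying the Free Edges

The type of a node of $G_0$ determines its role. We obtain the final graph $G$ by adding a constant number of *auxiliary* nodes.

1. Add a root $o$.
2. For each role $\alpha$, add a node $o_\alpha$ adjacent to $o$ and to all nodes of role $\alpha$.
3. For each pair of roles $\{\alpha,\beta\}$ joined by free edges, add a node $o_{\alpha\beta}$. Make it adjacent to $o$, $o_\alpha$, $o_\beta$ and all nodes of roles $\alpha$ and $\beta$.

Let $n$ be the number of nodes of $G$. The edges at $o$, together with the edges $o_\alpha v$ for $v$ of role $\alpha$, form a spanning tree $K_0$.

This tree generates all edges at auxiliary nodes and all free edges. It first gives $o_\alpha o_{\alpha\beta}$ through $o$, then $o_{\alpha\beta}v$ through $o_\alpha$, and then each free edge through the corresponding $o_{\alpha\beta}$.

**Lemma 10.** If $\varphi$ is unsatisfiable, every generating set of $G$ has at least $Q^{2k^2-2k-4}/(6k)$ edges.

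*Proof.* No auxiliary node is adjacent to both ends of a solid edge. By Lemma 9, every triangle that contains a solid edge of $H_\sigma$ therefore lies in $H_\sigma$. So if $K$ generates $G$, its solid edges in $H_\sigma$, together with the free edges of $H_\sigma$, generate $H_\sigma$.

By Lemmas 6 and 8, $K$ has at least $Q^{k^2-4}/6$ edges in each copy. The copies are edge-disjoint, and there are at least $Q^{k^2-2k}/k$ of them. □

**Lemma 11.** If $\varphi$ is satisfiable, some spanning tree generates $G$.

*Proof.* By Lemma 5, there is a key $\{z_1,\dots,z_\kappa\}$ with $\kappa\le Q^2$. In every copy $H_\sigma$ and for every $j\le\kappa$, *select* the nodes $w_1,w_2$ of the $j$-th loop at $z_j$.

All the selected nodes are distinct. Different values of $j$, or different wheels, give different types. For fixed $j$ and a fixed wheel, different values of $\sigma$ give different second coordinates.

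Each selected node $w_i$ is a leaf of $K_0$. Replace its tree edge by the spoke $w_ig$ of the gadget in which it was selected. No node of role $g$ is selected, so the result $K$ is again a spanning tree.

As for $K_0$, the tree $K$ generates all edges without a selected endpoint that are free or meet an auxiliary node. Now consider the $j$-th loop at $z_j$ in $H_\sigma$. All its free edges are present, except possibly the last free edge $tw_i$ in each of its first two strips. We continue as follows.

1. The spokes $w_1g$ and $w_2g$ generate all spokes, then $ga_1$ and $ga_2$, and then $a_1a_2$.
2. The third strip generates the edge of $z_j$.
3. Both premises of the loop are $z_j$, so the edge of $z_j$ generates the solid edges of the first two strips up to $tb_i$.
4. The edges $tb_i$ and $b_iw_i$ give $tw_i$.
5. Let $\alpha$ and $\beta$ be the roles of $w_i$ and $t$. We obtain $o_{\alpha\beta}w_i$ through $t$, and then $o_\alpha w_i$ through $o_{\alpha\beta}$.

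Doing this in every chosen loop restores $K_0$, and hence gives all free edges and all edges at auxiliary nodes. By step 2, every copy also has the edges of a key. Lemma 8 now gives all of $G$. □

**Theorem 12.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish connected graphs $G$ on $n$ nodes with
$$\mathrm{wsat}(G,K_3)=n-1\qquad\text{from those with}\qquad \mathrm{wsat}(G,K_3)\ge n^{2-\varepsilon}.$$
The same gap holds for the fewest edges that the common-neighbor PC algorithm can leave, over all orders of the pairs, on Gaussian inputs with thresholded tests. In particular, the PCBO problem has no polynomial-time $n^{1-\varepsilon}$-approximation unless P = NP.

*Proof.* Choose $k$ so that
$$(2-\varepsilon)(k^2+3k+13)<2k^2-2k-4 .$$
For this fixed $k$, the number $Q$ is polynomial in $\nu$, and the construction of $G$ takes deterministic polynomial time.

If $\varphi$ is satisfiable, Lemma 11 gives a generating set with $n-1$ edges, and connectivity rules out a smaller one. If $\varphi$ is unsatisfiable, Lemma 10 and (5) give the lower bound $n^{2-\varepsilon}$ for large $\nu$. Lemmas 1 and 2 transfer this gap to the PC algorithm. An $n^{1-\varepsilon}$-approximation would leave fewer than $n^{2-\varepsilon}$ edges exactly when $\varphi$ is satisfiable. □

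## 5 Discussion

### The Target Sets

In target set selection, every node of an undirected graph has a threshold. A node becomes active once at least that many of its neighbors are active. The task is to find a smallest initial set that activates the whole graph. Theorem 7 transfers to this problem through one-way gadgets of the kind used in [8].

**Theorem 13.** For every $\varepsilon\in(0,1)$, target set selection on $N$ nodes is NP-hard to approximate within $N^{1-\varepsilon}$, even when all thresholds are 1 or 2.

*Proof.* Make each item of an implication system a node. For each implication $x\wedge y\to z$, add seven nodes $u_1,u_1',v_1,u_2,u_2',v_2,g$. Add the cycles $x\,u_1v_1u_1'$ and $y\,u_2v_2u_2'$, and join $g$ to $v_1$, $v_2$ and $z$. Give $v_1,v_2,g$ threshold 2 and all other nodes threshold 1. If $x$ and $y$ are active, then all seven nodes and $z$ become active. Hence every key is a target set.

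Conversely, charge each item to itself, the nodes $u_1,u_1',v_1$ to $x$, the nodes $u_2,u_2',v_2$ to $y$, and $g$ to $z$. Let $Z$ be the closure of the items charged by a target set, and let $U$ be the set of all nodes charged to items of $Z$.

Outside $U$, a node of threshold 1 has no neighbor in $U$, and a node $v_i$ has at most the neighbor $g$ in $U$. A node $g$ outside $U$ has at most one neighbor in $U$, because $z\notin Z$ implies that $x$ and $y$ are not both in $Z$. Activation therefore stays inside $U$, and $Z$ contains every item.

The two optima are thus equal. The number of nodes is at most seven times the size of the system, so Theorem 7, applied with $\varepsilon/3$, proves the claim. □

### The Scope of the Result

The correlations in Lemma 2 are small and close to the threshold. Some use of a threshold is necessary for first-order Gaussian hardness. To see this, suppose that the tests are exact and the Gaussian distribution is nonsingular. For a rule $((i,j),k)$, the chain rule for mutual information gives
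$$\mathrm{MI}(i;k)=\mathrm{MI}(i;j)+\mathrm{MI}(i;k\mid j).$$
The last term is positive, since otherwise the intersection property would make $i$ and $j$ independent. The same holds with $i$ and $j$ exchanged. Testing edges in increasing order of mutual information therefore deletes every edge that has a rule, which is optimal for round one.

Theorem 12 concerns conditioning on common neighbors and arbitrary orders of the pairs. We make no claim about conditioning on the neighbors of a single endpoint, or about orders induced by an ordering of the variables. Our construction also uses long chains of deductions, so it gives no bound for monotone formulas or for the one-step PCME problem of [6].

## 6 Conclusion

Choosing the test order with the sparsest output is a natural way to resolve the ambiguity of the PC algorithm. For the common-neighbor version with thresholded tests, no polynomial-time method improves on the worst-case ratio of an arbitrary order by a polynomial factor, unless P = NP. This remains true when the best outcome is a tree. The same construction determines the approximation exponent of triangle weak saturation, minimum keys, monotone circuit satisfiability and target set selection.
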